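\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\usepackage{cite}
\usepackage[margin=1in]{geometry}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}

\title{\LARGE\bf Distributed Hypothesis Testing by Set Intersection:\\ A Square-Root Law for the Learning Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a network of anonymous agents that must identify the true state of the world from private signals, and whose only collective operation is to intersect binary vectors. Sundaram and Mitra showed that this operation suffices for learning in finite time, but the speed of their algorithm stays bounded as agents are added. Here we ask how fast any algorithm built on intersection can be, as measured by the tail exponent of the time of the last mistake. We first prove that the exponent is at most $\sqrt{bJ}+O(1)$, where $b$ is the bandwidth in nats per time-step and $J$ is the smallest Jeffreys divergence between two states, summed over the agents. We then give a deterministic algorithm that matches this bound up to an additive constant, for any number of hypotheses and sensor models. The optimal exponent of $n$ agents thus has order $\sqrt n$, while that of a centralized observer has order $n$. Finally, we obtain the same guarantee with an algorithm that almost surely makes only finitely many transmissions.
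\end{abstract}

\section{Introduction}
Large sensing networks are often assembled from many interchangeable devices. In such networks it is attractive to combine messages by an operation that ignores repetition, such as an intersection or a minimum. These operations can be carried out by flooding on any strongly connected graph, without identifiers, routing tables or edge weights. Their drawback is that a thousand agents who send the same message have the same effect as one.

This drawback matters in {\it distributed hypothesis testing}, where agents receive streams of noisy signals and must all identify the true state in a finite set. In the Process of Elimination (PoE) algorithm of Sundaram and Mitra \cite{SM}, each agent periodically marks the states that it finds plausible in a binary vector, and the network intersects these vectors. All agents are correct after an almost surely finite time. However, one unlucky agent can eliminate the true state, however many others support it. This raises three questions. (i) If the agents encode their evidence differently, but the network still only intersects, how quickly can they learn? (ii) What should the vectors then contain? (iii) Can the agents learn at that speed and still stop transmitting?

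Much of the literature on this problem concerns the rate at which beliefs on false states decay, under averaging rules \cite{jad,nedic,lalitha} or the min-rule \cite{minrule}. It was observed in \cite{SM} that rounding the beliefs makes this rate infinite, and that the time needed to learn is a more telling measure. For error probabilities, the known results show little loss from decentralization. With independent signals and unrestricted messages, the best decentralized error probability is within a constant factor of the centralized one \cite{carp}, so its exponent is linear in the number of agents. Chen and Wang \cite{CW} determined the price of anonymity when a fusion center sees an unordered list of observations; that center still knows how often each observation occurs. Intersection by anonymous agents has been studied, with the roles of $0$ and $1$ exchanged, as the single-hop beeping channel, for tasks such as assigning names \cite{naming}. We know of no earlier result on the best learning exponent of anonymous agents that communicate in this way.

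\subsection*{Contributions of this paper}
Let $T$ be the last time at which some agent is wrong. We seek the largest $E$ for which $\PP(T\ge t)\le e^{-Et+o(t)}$ can hold in every state, as the number of agents grows with a fixed mix of sensor models.

First, we show that every algorithm based on intersection has $E\le\sqrt{bJ}+O(1)$ (Theorem~\ref{thm:converse}). This holds even if the agents randomize and know the whole model, including their own number. It extends to every associative, commutative and idempotent way of combining messages.

Second, we give a deterministic algorithm with $E\ge\sqrt{bJ}-O(b)$ (Theorem~\ref{thm:rca}). For bounded $b$, the optimal exponent is therefore
\[
E^*=\sqrt{bJ}+O(1).
\]
Since $J$ is proportional to $n$, this improves on PoE by a factor of order at least $\sqrt n$, with vectors of the same length. The leading term depends only on the closest pair of states, although all pairs compete for the same bandwidth.

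Third, we modify the algorithm so that transmissions cease almost surely, with the same bound on the exponent (Theorem~\ref{thm:fc}).

Unlike \cite{SM}, we assume that signals are independent across agents, and our algorithms use the sensor models and the number of agents having each. We also borrow several ideas. Impossibility proofs in which anonymous processors mimic one another go back to Angluin \cite{angluin}, and one step of our converse resembles the counting bound for approximate membership testers \cite{carter}. Our algorithm uses tree search \cite{cap}, detection of duplicates by random bits \cite{naming}, and Elias's extraction of such bits from a type class \cite{elias}. Staying silent until some agent objects is the device of the PoE-FC algorithm in \cite{SM}.

\subsection*{Notation and Terminology}
Logarithms are natural, $H$ denotes entropy, $D(\cdot\|\cdot)$ denotes KL-divergence, and $x_+=\max\{x,0\}$. The {\it intersection} of binary vectors is their entrywise minimum. The {\it type} of a sequence is its empirical distribution.

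We use the following facts from \cite[Ch.~11]{cover}. Sequences of length $t$ over a finite alphabet have polynomially many types. At most $e^{tH(Q)}$ sequences have type $Q$, and each has probability $e^{-t(H(Q)+D(Q\|p))}$ under i.i.d.\ sampling from $p$. In testing $p$ against $p'$, the best exponent of the larger error probability is the Chernoff information $C(p,p')$. It is attained by maximum likelihood, and is at most $\min\{D(p\|p'),D(p'\|p)\}$.

\section{Problem Formulation}
There are $n$ agents on a fixed, strongly connected graph, and a set $\Theta$ of $m\ge2$ states. Each agent has a {\it kind} $g\in\{1,\dots,r\}$. In state $\theta$, an agent of kind $g$ receives at each time $t=1,2,\dots$ a signal with distribution $l_g(\cdot|\theta)$, on a finite set with at least two elements.

To let the network grow, fix positive integers $\nu_1,\dots,\nu_r$, and call a group with $\nu_g$ agents of each kind $g$ a {\it team}. The network has $n_g=N\nu_g$ agents of kind $g$, so it can be divided into $N$ teams. This division is only a tool for the analysis. Let $p_\theta$ be the joint distribution of one team's signals at one time-step.

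\begin{assumption}\label{as:model}
Given the state, signals are independent across agents and time. All values $l_g(w|\theta)$ are positive, and $p_\theta\ne p_{\theta'}$ whenever $\theta\ne\theta'$.
\end{assumption}

This assumption is in force throughout. Its last part is the usual global identifiability condition; no agent needs to be able to identify the state alone. The smallest Jeffreys divergences of a team and of the network are
\[
J_1=\min_{\theta\ne\theta'}\big[D(p_\theta\|p_{\theta'})+D(p_{\theta'}\|p_\theta)\big],\qquad J=NJ_1 .
\]
We keep the communication steps of PoE and leave everything else free.

\begin{definition}{(\textbf{Intersection Algorithm})}\label{def:alg}
Time is divided into epochs of $L$ steps, where $L$ is at least the diameter of the graph. At the start of epoch $v$, each agent $i$ chooses a vector $\psi_{i,v}\in\{0,1\}^B$. By repeatedly intersecting with their neighbors, all agents obtain the intersection $Y_v$ of these $n$ vectors by the end of the epoch. Each agent also holds, at each time, an estimate in $\Theta\cup\{\text{undecided}\}$. Its vectors and estimates are functions of its kind, the time, its own signals so far, the outputs $Y_v$ of completed epochs, and a private random seed. All agents use the same functions, and the seeds are i.i.d.\ and independent of the signals.
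\end{definition}

The functions may depend on the entire model, including $N$. The all-ones vector does not affect an intersection, so it is never actually sent. We define the {\it bandwidth} as
\[
b=\frac{B\ln 2}{L}.
\]
PoE with epochs of constant length is an intersection algorithm with $B=m$, where an agent is undecided if its belief is not a point mass.

\subsection*{Objective}
The {\it learning time} $T$ is the supremum of the times at which some agent's estimate differs from the true state. The {\it exponent} of an algorithm $\A$ is
\[
E(\A)=\min_{\theta\in\Theta}\ \liminf_{t\to\infty}-\frac1t\ln\PP_\theta(T\ge t).
\]

\begin{problem}
Find $E^*$, the supremum of $E(\A)$ over all intersection algorithms.
\end{problem}

There are two benchmarks. An observer of all signals has exponent
\begin{equation}\label{eq:cen}
E_{\rm cen}=N\min_{\theta\ne\theta'}C(p_\theta,p_{\theta'})\le NJ_1/2,
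\end{equation}
and $E^*\le E_{\rm cen}$. On the other hand, for every $N$ the exponent of PoE is at most
\[
\Delta=\max_{g,\theta,\theta'}D\big(l_g(\cdot|\theta')\,\|\,l_g(\cdot|\theta)\big).
\]
Indeed, take an agent that can distinguish $\theta$ from $\theta'$. In state $\theta$, its first $t$ signals are typical for $\theta'$ with probability at least $e^{-\Delta t-o(t)}$, and it then eliminates $\theta$ for everyone.

\section{A General Limit on Learning by Intersection}\label{sec:converse}
Our bound comes from executions in which only about $\sqrt N$ teams affect the outputs. Fix an intersection algorithm $\A$ and a pair $\theta,\theta'$ attaining $J_1$. Write $d=D(p_\theta\|p_{\theta'})$ and $d'=D(p_{\theta'}\|p_\theta)$, so that $d+d'=J_1$.

The {\it transcript} at time $t$ is $\tau_t=(Y_1,\dots,Y_{\lfloor t/L\rfloor})$. It takes at most $e^{bt}$ values. Given a transcript $\tau$, we can run a team by itself, supplying it with the outputs listed in $\tau$. We say that the team is {\it hidden} by $\tau$ if, in each epoch $v$ of $\tau$, all its vectors are entrywise at least $Y_v$. Let $q_\phi(\tau)$ be the probability of this event when the team's signals are i.i.d.\ from $p_\phi$.

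Fix $K\in\{1,\dots,N-1\}$. The {\it small system} consists of $K+1$ teams that run $\A$ unchanged, with the intersections taken over these teams only. Let $a_t$ be the estimate of one fixed agent in the small system, and set
\[
W_t(\phi)=\{a_{t-1}\ne\phi\ \text{ or }\ a_t\ne\phi\}.
\]
We will drive the small system by laws $M$ under which signals are independent across teams and time, with each team drawing from $p_\theta$ or $p_{\theta'}$ according to a fixed schedule. Let $\Lambda_{\phi,t}$ be the likelihood ratio, for its signals up to time $t$, of state $\phi$ against $M$. Define
\[
R_{\phi,t}=-\ln\Lambda_{\phi,t}-N\ln q_\phi(\tau_t),
\]
where $\tau_t$ is the transcript of the small system.

\begin{lemma}\label{lem:hide}
For every such $M$, every state $\phi$ and every real $\gamma$,
\[
M\big(W_t(\phi)\cap\{R_{\phi,t}\le\gamma\}\big)\le e^{\gamma}\,\PP_\phi(T\ge t-1),
\]
where the right side refers to the full network.
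\end{lemma}

\begin{proof}
Run the small system on the signals and seeds of the first $K+1$ teams of the full network. Suppose that every other team is hidden by the resulting transcript $\tau_t$. By induction on the epochs, the full network then has the same transcript, so our fixed agent has the same estimates up to time $t$. If $W_t(\phi)$ also occurs in state $\phi$, then $T\ge t-1$. By independence of the teams,
\[
\PP_\phi(T\ge t-1)\ \ge\ \EE_M\big[\mathbf 1_{W_t(\phi)}\,\Lambda_{\phi,t}\,q_\phi(\tau_t)^{N-K-1}\big]\ \ge\ \EE_M\big[\mathbf 1_{W_t(\phi)}\,e^{-R_{\phi,t}}\big].
\]
Restricting the last expectation to $\{R_{\phi,t}\le\gamma\}$ gives the claim.
\end{proof}

We say that a team {\it switches at time $s$} if it draws from $p_{\theta'}$ at times $t\le s$ and from $p_\theta$ afterwards. We allow $s=\infty$. Set
\[
U=\frac{KJ_1}{4}+J_1+\frac{Nb}{K}.
\]

\begin{lemma}\label{lem:switch}
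Suppose $E(\A)>U$. Let $x,y\ge0$ be integers with $x+y=K$, and fix finite times $s_1,\dots,s_x$. Let $M_s$ be the law under which team $i\le x$ switches at $s_i$, team $x+1$ switches at $s$, and the last $y$ teams never switch. Define
\[
F_t=\begin{cases}W_t(\theta')&\text{if }x=0,\\ W_t(\theta)&\text{if }y=0,\\ W_t(\theta)\cap W_t(\theta')&\text{otherwise.}\end{cases}
\]
Then $\sum_t\sup_{s\le\infty}M_s(F_t)<\infty$.
\end{lemma}

\begin{proof}
Choose $\delta>0$ with $E(\A)>U+(N+2)\delta$. The positive constants $c_1,c_2,c_3$ below may depend on $s_1,\dots,s_x$, but not on $s$ or $t$.

Under $M_s$, the variable $-\ln\Lambda_{\theta,t}$ is a sum of at most $(y+1)t+\sum_is_i$ independent bounded terms of mean $d'$. Likewise, $-\ln\Lambda_{\theta',t}$ is a sum of at most $(x+1)t$ such terms of mean $d$. By Hoeffding's inequality,
\begin{equation}\label{eq:llr}
-\ln\Lambda_{\theta,t}\le((y+1)d'+\delta)t+c_1,\qquad -\ln\Lambda_{\theta',t}\le((x+1)d+\delta)t,
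\end{equation}
except with a probability that is exponentially small in $t$, uniformly in $s$.

If the small system produces a transcript $\tau$, then each of its own teams is hidden by $\tau$. For fixed $\tau$, these $K+1$ events are independent. The signal law of each of the first $x$ teams has a bounded density with respect to i.i.d.\ sampling from $p_\theta$. Dropping the factor for team $x+1$, we get
\[
M_s(\tau_t=\tau)\le c_2\,q_\theta(\tau)^x\,q_{\theta'}(\tau)^y .
\]
The transcripts of probability less than $e^{-(b+\delta)t}$ have total probability at most $e^{-\delta t}$. Hence, except with that probability,
\begin{equation}\label{eq:count}
-x\ln q_\theta(\tau_t)-y\ln q_{\theta'}(\tau_t)\le(b+\delta)t+\ln c_2 .
\end{equation}

When \eqref{eq:llr} and \eqref{eq:count} hold, the bounds $xy\le K^2/4$ and $xd'+yd\le KJ_1$ give
\begin{align*}
xR_{\theta,t}+yR_{\theta',t}&\le\big[xyJ_1+xd'+yd+K\delta+N(b+\delta)\big]t+c_3\\
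&\le K\big[(U+(N+1)\delta)t+c_3\big].
\end{align*}
Thus one of $R_{\theta,t}$ and $R_{\theta',t}$ has a positive weight on the left and is at most $\gamma=(U+(N+1)\delta)t+c_3$. For either state $\phi$ with a positive weight, we have $F_t\subseteq W_t(\phi)$. Lemma~\ref{lem:hide} therefore bounds the remaining part of $M_s(F_t)$ by $e^\gamma[\PP_\theta(T\ge t-1)+\PP_{\theta'}(T\ge t-1)]$, which is $O(e^{-\delta t})$ by the choice of $\delta$.
\end{proof}

A change of estimate involves a mistake in both states. Lemma~\ref{lem:switch} thus says that an algorithm with too large an exponent almost never changes its mind at a late time. We exploit this by switching the teams one at a time.

\begin{theorem}\label{thm:converse}
For all $N$, $B$ and $L$, every intersection algorithm satisfies
\[
E(\A)\le\sqrt{bJ}+\tfrac54J_1 .
\]
\end{theorem}

\begin{proof}
We first show that $E(\A)\le U$ for each $K\in\{1,\dots,N-1\}$. Suppose not. We construct finite times $s_1,\dots,s_{K+1}$ with the following property for each $x\le K+1$: if the first $x$ teams switch at $s_1,\dots,s_x$ and the others never switch, then with probability greater than $1/2$ we have $a_t=\theta'$ for all large $t$.

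For $x=0$, this follows from Lemma~\ref{lem:switch} with $s=\infty$ and the Borel--Cantelli lemma. Suppose that it holds for some $x\le K$, and consider the laws $M_s$ of Lemma~\ref{lem:switch} for this $x$. There is an $\epsilon>0$ such that $M_\infty(a_s=\theta')\ge\frac12+\epsilon$ for all large $s$. The laws $M_s$ and $M_\infty$ agree up to time $s$. Moreover, the event $\{a_{t-1}=\theta',\,a_t\ne\theta'\}$ is contained in $W_t(\theta)\cap W_t(\theta')$, and hence in $F_t$. It follows that
\[
M_s(a_t=\theta'\text{ for all }t\ge s)\ \ge\ \frac12+\epsilon-\sum_{t>s}\ \sup_{s'}M_{s'}(F_t).
\]
This exceeds $1/2$ for large finite $s$, and we take such an $s$ as $s_{x+1}$.

At the end, all $K+1$ teams switch at finite times, and $a_t$ settles on $\theta'$ with probability greater than $1/2$. But Lemma~\ref{lem:switch} with $x=K$, $y=0$ and $s=s_{K+1}$ shows that $a_t$ settles on $\theta$ almost surely under the same law. This contradiction proves $E(\A)\le U$.

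Now take $K=\lceil2\sqrt{Nb/J_1}\,\rceil$. If $K\le N-1$, then $U\le\sqrt{bJ}+\frac54J_1$. Otherwise $\sqrt{bJ}>(N-1)J_1/2$, and the theorem follows from \eqref{eq:cen}.
\end{proof}

The proof uses little about intersection. Let $\wedge$ be any associative, commutative and idempotent operation on a finite message set $\mathcal M$, and read ``$\psi$ is at least $Y$'' as $\psi\wedge Y=Y$. The same proof gives Theorem~\ref{thm:converse} with $b=(\ln|\mathcal M|)/L$. This covers flooding the entrywise minimum of quantized beliefs, or the set of all distinct messages.

\section{Towards an Optimal Algorithm: Gaining Intuition}\label{sec:intuition}
It is tempting to let the agents first draw distinct random names, and then report one by one. The obstacle is the probability that the naming is still far from complete at time $t$, which by Theorem~\ref{thm:converse} cannot be negligible on the centralized scale. An algorithm must therefore decide well while many agents remain indistinguishable.

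\subsection{What Can Be Learned About the Number of Agents Behind a Report?}
Suppose that each agent has a block of $t$ signals. A type can be written with $O(\ln t)$ bits, so the network can cheaply list the pairs (kind, type) that occur. This divides the agents into {\it classes} of unknown sizes.

Now ask the members of a class to compare about $\rho t/\ln2$ random bits each. If they disagree, the class can be split, and more agents are known to hold that type. If the class has $z$ members, they all agree with probability about $e^{-(z-1)\rho t}$. We call this an {\it audit} at rate $\rho$.

\textbf{Key Insight.} In state $\theta$, the classes whose types are typical for $\theta$ should be large. An audit that finds no disagreement in them is therefore evidence against $\theta$. If $K$ classes share the bandwidth, concealing about $n$ agents in them costs an exponent of order $nb/K$. Producing $K$ misleading classes costs an exponent of order $K$. The two costs balance when $K$ has order $\sqrt{nb}$.

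\begin{definition}{(\textbf{Census and Cost})}
A {\it census} is a list of classes $j$, each with a kind $g_j$ and a type $Q_j$, that has between $1$ and $n_g$ classes of each kind $g$. Repetitions are allowed. A {\it rate vector} $\rho$ satisfies $0\le\rho_j\le H(Q_j)$ and $\sum_j\rho_j\le b$, and gives equal rates to classes of the same kind and type. With $D_j(\theta)=D(Q_j\|l_{g_j}(\cdot|\theta))$, the {\it cost} of state $\theta$ is
\begin{equation}\label{eq:cost}
c_\theta(\rho)=\min_z\sum_j\big[z_jD_j(\theta)+(z_j-1)\rho_j\big],
\end{equation}
where the minimum is over integers $z_j\ge1$ with $\sum_{j:g_j=g}z_j=n_g$ for every $g$.
\end{definition}

\subsection{How Should the Bandwidth Be Divided Among the Classes?}
We want rates under which no two states are both cheap. For $\alpha\in[0,1]$, define
\begin{equation}\label{eq:Calpha}
\begin{split}
C^g_\alpha(\phi,\theta)&=\min_Q\big[(1-\alpha)D(Q\|l_g(\cdot|\phi))+\alpha D(Q\|l_g(\cdot|\theta))\big]\\
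&=-\ln\sum_w l_g(w|\phi)^{1-\alpha}\,l_g(w|\theta)^{\alpha}.
\end{split}
\end{equation}
The minimizer is proportional to the summand in the second line. Taking $Q=l_g(\cdot|\phi)$ shows that $0\le C^g_\alpha\le\alpha\Delta$. Let $h=-\ln\max_{g,w,\theta}l_g(w|\theta)$, which is positive, and note that
\begin{equation}\label{eq:h}
H(Q)+D(Q\|l_g(\cdot|\theta))\ge h\qquad\text{for all }Q,\ g,\ \theta.
\end{equation}
Set $\alpha_0=\min\{\frac12,\frac{h}{h+\Delta}\}$ and
\[
G(\alpha)=\min_{\phi\ne\theta}\sum_gn_g\big[C^g_\alpha(\phi,\theta)+C^g_\alpha(\theta,\phi)\big],\qquad
V=\inf_{0<\alpha\le\alpha_0}\Big[\frac{G(\alpha)}4+\frac b\alpha-\frac b{\alpha_0}\Big].
\]

\begin{lemma}\label{lem:V}
We have $0<V\le G(\alpha_0)/4$ and $V\ge\sqrt{bJ}-cb$, where $c$ depends only on the likelihoods and on $\nu_1,\dots,\nu_r$.
\end{lemma}

\begin{proof}
The bracket defining $V$ is continuous and positive on $(0,\alpha_0]$, tends to infinity as $\alpha\to0$, and equals $G(\alpha_0)/4$ at $\alpha_0$. This proves the first claim.

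For $\phi\ne\theta$, let $f(\alpha)=\sum_g\nu_g[C^g_\alpha(\phi,\theta)+C^g_\alpha(\theta,\phi)]$. This function is smooth, is positive on $(0,\alpha_0]$, and has $f(0)=0$ and $f'(0)=D(p_\phi\|p_\theta)+D(p_\theta\|p_\phi)\ge J_1$. Hence there is a $\kappa\ge0$ such that $f'(0)/f(\alpha)-1/\alpha\le\kappa$ on $(0,\alpha_0]$ for all pairs. It follows that $G(\alpha)\ge J/(1/\alpha+\kappa)$. The inequality of arithmetic and geometric means gives $G(\alpha)/4+b(1/\alpha+\kappa)\ge\sqrt{bJ}$, so we can take $c=\kappa+1/\alpha_0$.
\end{proof}

\begin{lemma}\label{lem:alloc}
Every census has a rate vector $\rho$ such that $c_\theta(\rho)+c_{\theta'}(\rho)\ge2V$ for all $\theta\ne\theta'$.
\end{lemma}

\begin{proof}
The rate vectors form a compact convex set, on which each $c_\theta$ is continuous and concave. Any convex combination of the functions $\frac12(c_\theta+c_{\theta'})$ has the form $\sum_\theta u_\theta c_\theta$, where $u$ is a probability vector with all $u_\theta\le\frac12$. By the minimax theorem, it suffices to find, for each such $u$, a rate vector with $\sum_\theta u_\theta c_\theta(\rho)\ge V$.

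Fix $u$. For $\alpha\in[0,\alpha_0]$, define
\[
\Gamma_{g\phi}=\sum_\theta u_\theta C^g_\alpha(\phi,\theta),\qquad
\bar\Gamma_g=\sum_\phi u_\phi\Gamma_{g\phi},\qquad
\gamma_{g\phi}=\frac{\Gamma_{g\phi}-\alpha\bar\Gamma_g}{1-\alpha},
\]
and set
\[
\rho_j=\max_\phi\big(\gamma_{g_j\phi}-D_j(\phi)\big)_+ .
\]
Since $\gamma_{g\phi}\le\alpha\Delta/(1-\alpha)\le h$, inequality \eqref{eq:h} gives $\rho_j\le H(Q_j)$. The rates are continuous in $\alpha$ and vanish at $\alpha=0$. If their sum at $\alpha_0$ is at most $b$, take $\alpha=\alpha_0$. Otherwise take $\alpha\in(0,\alpha_0)$ at which their sum equals $b$. In both cases $\rho$ is a rate vector.

Consider a class $j$ of kind $g$, and let $\bar D_j=\sum_\theta u_\theta D_j(\theta)$. By \eqref{eq:Calpha}, for every $\phi$,
\[
(1-\alpha)D_j(\phi)+\alpha\bar D_j\ \ge\ \Gamma_{g\phi}=(1-\alpha)\gamma_{g\phi}+\alpha\bar\Gamma_g .
\]
Averaging over $\phi$ with weights $u_\phi$ gives $\bar D_j\ge\bar\Gamma_g$. Rearranging instead gives $\alpha(\bar D_j-\bar\Gamma_g)\ge(1-\alpha)(\gamma_{g\phi}-D_j(\phi))$. Together these show that
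\begin{equation}\label{eq:pay}
\bar D_j-\bar\Gamma_{g_j}\ge(1/\alpha-1)\rho_j .
\end{equation}

Next, $D_j(\theta)+\rho_j\ge\gamma_{g_j\theta}$, so the $j$-th term of \eqref{eq:cost} is at least $D_j(\theta)+(z_j-1)\gamma_{g_j\theta}$. The sum of these bounds does not depend on $z$, and yields
\[
c_\theta(\rho)\ge\sum_gn_g\gamma_{g\theta}+\sum_j\big(D_j(\theta)-\gamma_{g_j\theta}\big).
\]
Average over $\theta$, and use $\sum_\theta u_\theta\gamma_{g\theta}=\bar\Gamma_g$ and \eqref{eq:pay}, to get
\begin{equation}\label{eq:avg}
\sum_\theta u_\theta c_\theta(\rho)\ge\sum_gn_g\bar\Gamma_g+(1/\alpha-1)\sum_j\rho_j .
\end{equation}
Grouping the first sum by unordered pairs of states, and using $u_\theta\le\frac12$, we find
\[
\sum_gn_g\bar\Gamma_g\ge G(\alpha)\,\frac{1-\sum_\theta u_\theta^2}{2}\ge\frac{G(\alpha)}4 .
\]
If $\alpha=\alpha_0$, the right side of \eqref{eq:avg} is thus at least $G(\alpha_0)/4\ge V$. Otherwise it is at least $G(\alpha)/4+b/\alpha-b\ge V$.
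\end{proof}

\textbf{Key Insight.} One allocation serves all pairs of states, and its guarantee $V$ is the same for every census. The agents can therefore reallocate the bandwidth whenever a class splits, and keep the evidence already collected.

\section{An Algorithm that Attains the Square-Root Law}
Algorithm~\ref{alg:rca}, the Roll Call and Audit (RCA) algorithm, turns these observations into a deterministic rule. Its scores and its estimate are computed from the common outputs, so all agents hold the same values.

\begin{algorithm}[t]
\caption{\textbf{(RCA algorithm)} Run by every agent}\label{alg:rca}
\begin{algorithmic}[1]
\State Set $Z(\theta)\gets0$ for all $\theta$, and let $\hat\theta$ be the first state
\For{each phase $k=1,2,\dots$}
\State Compute the type and the tag of the last $k^2$ signals \label{ln:type}
\State List the pairs (kind, type), form one class for each, and set $X_k(\cdot)\gets0$ \label{ln:first}
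\For{each round $s=1,\dots,k$}
\State Take $\rho$ from Lemma~\ref{lem:alloc} for the current census
\State $X_k(\theta)\gets X_k(\theta)+k\,c_\theta(\rho)$ for all $\theta$
\State Audit each class $j$ of this census on $\ell_j=\lfloor k\rho_j/\ln2\rfloor$ bits
\EndFor \label{ln:last}
\State Wait for the end of the phase
\State $Z\gets Z+X_k$, and let $\hat\theta$ be the first state minimizing $Z$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Components of the RCA Algorithm}
In the description and analysis of the algorithms, constants in $O(\cdot)$ may depend on everything except $k$ and $t$.

\subsubsection*{Queries and lists}
A {\it query} takes one epoch. The agents with a given property put a zero in their first entry, all other entries are ones, and everyone learns whether such an agent exists. If some agents hold strings of $\ell$ bits, the network can {\it list} the distinct strings with at most $2n\ell$ queries. For each prefix found so far, it asks whether some string continues with $0$ and whether some string continues with $1$.

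\subsubsection*{Tags}
The bits for the audits come from the order of an agent's signals. Suppose that its $k^2$ signals have type $Q$, and let $\ell(Q)=\lfloor k^2H(Q)/\ln2\rfloor$. Its {\it tag} is the lexicographic rank of its sequence among all sequences of type $Q$, reduced modulo $2^{\ell(Q)}$ and written with $\ell(Q)$ bits. There are fewer than $2^{\ell(Q)+1}$ such sequences, so at most two share a tag. Hence, for an agent of kind $g$,
\begin{equation}\label{eq:tag}
\PP_\theta(\text{type $Q$ and a given tag})\le2\cdot2^{-\ell(Q)}\,e^{-k^2D(Q\|l_g(\cdot|\theta))}.
\end{equation}

\subsubsection*{Audits}
To audit class $j$, its members take the next $\ell_j$ unread bits of their tags. They intersect these strings in $\lceil\ell_j/B\rceil$ epochs, while all other agents choose ones. A query then asks whether any member's string differs from the result, which happens exactly when the strings are not all equal. If so, the strings are listed, and from the next round on the class is replaced by one class for each string.

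Because $\rho_j\le H(Q_j)$, no agent runs out of tag bits in $k$ rounds. The choice of $\rho$ is fixed in advance as a function of the multiset of pairs (kind, type) in the census.

\subsubsection*{Phases}
The initial list takes $O(\ln(k+1))$ epochs. Apart from splits, each round takes at most $\sum_j(\ell_j/B+2)\le k/L+2n$ epochs. There are fewer than $n$ splits in a phase, and each takes $O(k)$ epochs. All the work therefore fits into $\lceil k^2/L\rceil+Ak$ epochs for a constant integer $A\ge3$, and we make this the length of phase $k$. Phase $0$ is one idle epoch. Phase $k-1$ then has at least $k^2$ time-steps, so different phases use disjoint signals.

\subsection{Analysis of the RCA Algorithm}
By Lemma~\ref{lem:alloc}, on every sample path,
\begin{equation}\label{eq:pair}
X_k(\theta)+X_k(\theta')\ge2Vk^2\qquad\text{for all }\theta\ne\theta'.
\end{equation}
We next show that the score of the true state is rarely large.

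\begin{lemma}\label{lem:score}
For every state $\theta$, we have $\EE_\theta\big[e^{X_k(\theta)}\big]\le e^{O(k)}$.
\end{lemma}

\begin{proof}
Let the {\it record} of phase $k$ consist of each agent's type, together with the partitions of the agents into classes before and after each round. These partitions are nested, so they are determined by stating when, if ever, each pair of agents is separated. The number of records is therefore polynomial in $k$. A record determines the census, the rates and the true class sizes $z_j$ in every round. It thus determines $X_k$, and which tag positions each agent reads in each round.

Fix a record that can occur. In a round without a split, the $z_j$ members of each class $j$ read identical strings. Different rounds read different bits. Hence, among all assignments of tags to the agents, the fraction that can produce this record is at most
\[
\prod_{\text{rounds without a split}}\ \prod_j2^{-(z_j-1)\ell_j}\ \le\ 2^{nk}\,e^{n^2bk}\exp\Big(-k\sum_{s=1}^k\sum_j(z_j-1)\rho_j\Big).
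\]
Here $j$, $z_j$ and $\rho_j$ refer to the round in question. We used $2^{-\ell_j}\le2e^{-k\rho_j}$, and the fact that fewer than $n$ rounds have a split, each with $\sum_j(z_j-1)\rho_j\le nb$.

In every round, $\sum_jz_jD_j(\theta)$ is the sum of the divergences in \eqref{eq:tag} over all agents. Multiplying \eqref{eq:tag} over the agents and summing over the tag assignments gives
\[
\PP_\theta(\text{record})\le e^{O(k)}\exp\Big(-k\sum_{s=1}^k\sum_j\big[z_jD_j(\theta)+(z_j-1)\rho_j\big]\Big)\le e^{O(k)}e^{-X_k(\theta)}.
\]
The last step holds because the true sizes are feasible in \eqref{eq:cost}. Multiplying by $e^{X_k(\theta)}$ and summing over the records proves the lemma.
\end{proof}

\begin{theorem}\label{thm:rca}
For all $N$, $B$ and $L$, the RCA algorithm satisfies $\PP_\theta(T\ge t)\le e^{-Vt+O(t^{2/3})}$ in every state $\theta$. In particular, all agents learn in finite time almost surely, and the exponent is at least $\sqrt{bJ}-cb$.
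\end{theorem}

\begin{proof}
Let $\sigma_k=1^2+\dots+k^2$, and let $Z_k$ be the value of $Z$ after phase $k$. If the estimate after that phase is $\hat\theta\ne\theta$, then \eqref{eq:pair} gives
\[
2Z_k(\theta)\ge Z_k(\theta)+Z_k(\hat\theta)\ge2V\sigma_k .
\]
Conditioning successively on the signals used in earlier phases, Lemma~\ref{lem:score} gives $\EE_\theta[e^{Z_k(\theta)}]\le e^{O(k^2)}$. By Markov's inequality, the estimate after phase $k$ is wrong with probability at most $e^{-V\sigma_k+O(k^2)}$.

If $t$ lies in phase $k+1$, then $t=\sigma_k+O(k^2)$ and $k=O(t^{1/3})$. The event $\{T\ge t\}$ requires a wrong estimate after some phase $k'\ge k$. Since $V>0$, summing over $k'$ gives the stated bound. The remaining claims follow from Lemma~\ref{lem:V}.
\end{proof}

\begin{corollary}\label{cor:main}
For all $N$, $B$ and $L$,
\[
\sqrt{bJ}-cb\ \le\ E^*\ \le\ \sqrt{bJ}+\tfrac54J_1 .
\]
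Hence, as $N\to\infty$, we have $E^*=\sqrt{bJ}+O(1)$ if $b$ is bounded, and $E^*/\sqrt{bJ}\to1$ whenever $Nb\to\infty$ and $b/N\to0$.
\end{corollary}

\subsection{Discussion}
The loss relative to $E_{\rm cen}$ requires both anonymity and insensitivity to repetition. If agents had identifiers, they could list their identifiers together with the types of all their signals in $O(\ln t)$ epochs. Doing so once per phase and applying maximum likelihood would attain $E_{\rm cen}$ at any positive bandwidth. The same would hold without identifiers if the network added the vectors, since a query would then return a count. Under intersection, Corollary~\ref{cor:main} shows that retaining any fixed fraction of $E_{\rm cen}$ requires $b$ to grow linearly with $n$.

The appearance of the Jeffreys divergence in place of the Chernoff information reflects how mistakes occur. A centralized observer most likely errs when every agent's signals are ambiguous. In the executions of Section~\ref{sec:converse}, only about $\sqrt N$ teams are misled, but their signals are fully typical for the wrong state, and most of the others go unnoticed.

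\section{Modifying the RCA Algorithm to Stop Transmitting}
The audits are needed only in phases where some agent doubts the current estimate. We obtain the RCA-FC (finite communication) algorithm by inserting one query after Line~\ref{ln:type}, increasing $A$ to make room for it. An agent of kind $g$ and type $Q$ {\it objects} if
\[
D\big(Q\,\|\,l_g(\cdot|\hat\theta)\big)>1/k .
\]
If anyone objects, the phase proceeds as before. Otherwise the phase is {\it quiet}: the agents skip Lines~\ref{ln:first}--\ref{ln:last}, and set $X_k(\hat\theta)=0$ and $X_k(\theta)=2Vk^2$ for all $\theta\ne\hat\theta$. In a quiet phase every vector is all ones, so nothing is transmitted.

\begin{theorem}\label{thm:fc}
The RCA-FC algorithm satisfies all conclusions of Theorem~\ref{thm:rca}. In addition, in every state, its total number of transmissions is finite almost surely.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:pair} also holds in quiet phases. To repeat the proof of Theorem~\ref{thm:rca}, it thus suffices to establish Lemma~\ref{lem:score} conditionally on the signals used in earlier phases. These determine $\hat\theta$, and are independent of the signals used in phase $k$.

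When someone objects, $X_k$ equals the score of RCA on the same signals, so this event contributes at most $e^{O(k)}$ to the expectation. If $\hat\theta=\theta$, a quiet phase contributes at most $1$. Suppose that $\hat\theta\ne\theta$. In a quiet phase, every agent's type is within $o(1)$ of its distribution under $\hat\theta$, by Pinsker's inequality. The phase is therefore quiet with probability at most $\exp(-k^2[ND(p_{\hat\theta}\|p_\theta)-o(1)])$. Taking $Q=l_g(\cdot|\hat\theta)$ in \eqref{eq:Calpha}, for both orders of the pair, gives
\[
ND(p_{\hat\theta}\|p_\theta)\ge G(\alpha_0)\ge4V .
\]
The contribution of a quiet phase is then at most $e^{-2Vk^2+o(k^2)}$, which is bounded. This proves the first claim.

In particular, in state $\theta$ we almost surely have $\hat\theta=\theta$ in all late phases. The probability that some agent's type in phase $k$ has divergence greater than $1/k$ from its distribution under $\theta$ is at most a polynomial in $k$ times $e^{-k}$. By the Borel--Cantelli lemma, all but finitely many phases are quiet.
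\end{proof}

\section{Numerical Example}
We evaluate the bounds for the sensor models simulated in \cite{SM}. There are five states and binary signals. Each agent sees heads with probability $0.4$ in two of the states and $0.5$ in the other three, which gives ten kinds. Let a team have one agent of each kind. Keep the vector length $B=5$ of that simulation, and consider graphs with its diameter, taking $L=11$. Then $b\approx0.315$.

Each pair of states is distinguished by six kinds, three in each direction. Hence
\[
J_1=0.6\ln1.5\approx0.243,\qquad E_{\rm cen}=-6N\ln\big(\sqrt{0.2}+\sqrt{0.3}\big)\approx0.0305N .
\]
Here $\alpha_0=1/2$. Each log-likelihood ratio has range at most $\ln1.5$, so $C^g_\alpha$ has second derivative at least $-(\ln1.5)^2/4$. In the proof of Lemma~\ref{lem:V}, this gives $f(\alpha)\ge J_1\alpha(1-1.014\alpha)$, and we can take $c=4.06$. Corollary~\ref{cor:main} then yields the following values.

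\begin{center}
\begin{tabular}{c|c|c|c}
Agents & PoE & Optimal exponent $E^*$ & Centralized\\\hline
$10^4$ & at most $0.021$ & between $7.4$ and $9.1$ & $30.5$\\
$10^6$ & at most $0.021$ & between $86.2$ and $87.9$ & $3046$
\end{tabular}
\end{center}

The upper bound falls below $E_{\rm cen}$ at about one thousand agents. It therefore gives no restriction for the $200$ agents simulated in \cite{SM}.

\section{Conclusions and Extensions}
We determined, up to an additive constant at bounded bandwidth, the best tail exponent of the learning time for anonymous agents that communicate by intersecting binary vectors. It is the geometric mean of the bandwidth and the network's smallest Jeffreys divergence. A deterministic algorithm reaches this value and almost surely stops transmitting. When it does communicate, reporting the evidence takes a vanishing share of the bandwidth, and the rest is available for testing how many agents stand behind each report.

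Several questions remain open. Our converse uses the requirement that the agents stay correct, and we do not claim the same constant for a single decision at a known deadline. Our results let $t$ grow with the network fixed, and the lower-order terms in Theorem~\ref{thm:rca} depend on $n$. Definition~\ref{def:alg} uses partial intersections only for relaying, as PoE does; on sparse graphs, agents that inspect them may do better. Finally, RCA adapts its audits to earlier outputs and uses the population sizes. It would be useful to know the best exponent when, as in PoE, an agent's vector depends only on its own signals and likelihoods.

\end{document}
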